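# Exact Output Regulation with Uncalibrated Auxiliary Measurements for a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant that is not detectable from its regulation error must be stabilized through auxiliary measurements, which in general do not vanish at the steady state. We ask whether a finite-dimensional regulator can achieve exact regulation when each of these measurements is corrupted by a small unknown function of given variables. We consider known real-analytic plants near an oscillating steady state, under stabilizability, detectability and hyperbolicity assumptions, and we require nominal exponential stability and uniform convergence. If each unknown function has a scalar argument, a smooth regulator always exists. The steady state need not be periodic, and for linear plants convergence is global. For left-invertible plants and minimal exosystems we give a necessary and sufficient condition that covers vector arguments. For left-invertible plants that need the auxiliary measurements, the problem is never solved by a real-analytic regulator, and unknown crosstalk between two sensors can make it unsolvable.

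## I. Introduction

In output regulation, a feedback controller must drive an error $e$ to zero in the presence of signals generated by an exosystem. The linear theory of Francis, Wonham and Davison [1], [2] treats the error and the remaining measurements $y_a$ very differently. The error drives an internal model, while $y_a$ serves only for stabilization. The linear map that produces $y_a$ may therefore be wrong, and regulation survives as long as stability does.

For nonlinear systems this separation is lost. Bin and Marconi [3] proposed a postprocessing regulator whose stabilizer uses measurements that do not vanish at the steady state, and applied it to a plant that is not detectable from $e$. Their internal model has to cancel the steady-state contribution of $y_a$. It thus depends on the stabilizer, which is their *chicken-egg dilemma*, and also on the exact map that produces $y_a$. Wang, Marconi, Wen and Su [4] instead remove the steady state of $y_a$ by a filter that contains a model of it. In both designs, exact regulation rests on a model of the auxiliary sensors.

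We ask whether such a model is needed. Suppose, for instance, that a sensor returns $h+\Delta(h)$ in place of $h$, where $\Delta$ is an unknown function. The possible steady-state readings then form an infinite-dimensional family. What is known about uncertainty in the plant suggests that exact regulation should be out of reach. Smooth finite-dimensional regulators cannot in general withstand unstructured $C^0$ perturbations [5], a related obstruction holds for linear time-varying plants [6], and the robust periodic design of [7] becomes exact with infinitely many oscillators. Adaptive inversion of sensor nonlinearities [8] uses finitely parametrized characteristics.

In this paper we show that uncertainty in the auxiliary sensors behaves differently. Solvability depends on whether the argument of $\Delta$ *retraces its own path* at the steady state. If it does, the regulator can compare readings taken at the same value of the argument, and $\Delta$ cancels. For analytic plants, under the steady-state, stabilizability, detectability and hyperbolicity assumptions of Section II, we prove the following.

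1. Small unknown functions of one variable per sensor can always be tolerated exactly by a $C^\infty$ finite-dimensional regulator, with no periodicity assumption (Theorem 1 and Corollary 1).
2. For left-invertible plants and minimal exosystems, a regulator exists if and only if no unstable motion invisible from $e$ can be mistaken for a sensor error (Theorem 3).
3. Suppose in addition that $y_a$ is needed for detectability, that the exosystem is linear, and that the unknown functions share an argument whose steady state is polynomial in the exosystem state. Then a regulator exists if and only if this argument ranges over a one-dimensional set (Corollary 2).
4. For left-invertible plants that need $y_a$, no real-analytic regulator solves the problem (Theorem 2).

Our regulator extends the observer-based scheme of Isidori and Byrnes [9]. For periodic motions, comparing readings one period apart is the idea of delayed feedback [10] and of difference control [11]. Signals designed to be insensitive to a class of perturbations are also familiar from fault detection [12]. To our knowledge, the use of aperiodic retracing and the resulting solvability criterion are new.

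The results have three main restrictions. The plant and the error map are known exactly. Except for linear plants, convergence is local, also with respect to the initial estimate of the exosystem state. Finally, the negative results require left invertibility, which excludes the spare inputs available in [3]. The positive results allow any number of inputs.

*Notation.* Smooth means $C^\infty$, and analytic means real analytic. The flow of the exosystem is $\varphi^t$. A nonempty compact invariant set $W$ is *minimal* if every trajectory in it is dense, in which case every backward half-trajectory is dense as well. A matrix function $M$ on $W$ is *uniformly exponentially stable* (UES) if the solutions of $\dot\zeta=M(\varphi^tw)\zeta$ decay exponentially, with constants independent of $w\in W$. We omit the argument $\varphi^tw$ when it is clear.

## II. The Framework

We consider the system

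$$
\begin{aligned}
\dot w&=s(w), & e&=h_e(w,x),\\
\dot x&=f(w,x)+b(w,x)u,\qquad & y_i&=h_i(w,x)+\Delta_i(\rho_i(w,x)),\quad i=1,\dots,n_a,
\end{aligned}\tag{1}
$$

with $w\in\mathbb R^{n_w}$, $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $e\in\mathbb R^{n_e}$ and $y_i\in\mathbb R$. The state $w$ ranges in a compact invariant set $W$. We write $y_a=(y_i)$, $h_a=(h_i)$, $y=(e,y_a)$ and $\chi=(w,x)$, and we abbreviate the dynamics as $\dot\chi=\mathcal F(\chi,u)$.

The maps $s,f,b,h_e,h_i,\rho_i$ are known and analytic. The $C^1$ functions $\Delta_i$ are unknown, and $\|\Delta\|:=\max_i\sup(|\Delta_i|+|\nabla\Delta_i|)$. The possibly vector-valued map $\rho_i$ specifies what the error of sensor $i$ may depend on. Thus $\rho_i=h_i$ describes an unknown characteristic, $\rho_i=h_a$ describes unknown crosstalk, and $\rho_i=\chi$ describes unstructured uncertainty.

**Assumption 1.** There exist smooth maps $\pi$ and $u^\star$, analytic near $W$, such that on $W$

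$$
\frac{\partial\pi}{\partial w}s(w)=f(w,\pi(w))+b(w,\pi(w))u^\star(w),\qquad h_e(w,\pi(w))=0 .
$$

Each map $r_i(w):=\rho_i(w,\pi(w))$ is nonconstant along every trajectory in $W$.

Let $A(w)$, $C_e(w)$, $C_i(w)$ and $C_a(w)$ be the Jacobians with respect to $\chi$ of $\mathcal F$, $h_e$, $h_i$ and $h_a$ at $x=\pi(w)$, $u=u^\star(w)$. Let $A_x$ be the $(x,x)$ block of $A$, and let $B(w):=b(w,\pi(w))$.

**Assumption 2.** There exists a smooth $K(w)$ such that $A_x+BK$ is UES.

A *hidden motion* over $w\in W$ is a nonzero solution $\xi$ on $\mathbb R$ of

$$
\dot\xi=A(\varphi^tw)\xi,\qquad C_e(\varphi^tw)\xi=0,\tag{2}
$$

that is bounded on $(-\infty,0]$. Its *traces* are the functions $\sigma_i(t):=C_i(\varphi^tw)\xi(t)$. All these functions are analytic in $t$, so it suffices to check the constraint in (2) for $t\le0$.

**Assumption 3.** Every hidden motion has zero $w$-component, is unbounded on $[0,\infty)$, and has a trace that is not identically zero.

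**Assumption 4.** Along every trajectory in $W$, if $\dot{\tilde x}=A_x\tilde x+B\tilde u$ with $\tilde x(0)=0$ and $\tilde u$ bounded and measurable, and if $C_e\operatorname{col}(0,\tilde x)=0$ for $t\ge0$, then $\tilde x=0$ for $t\geq 0$.

*Remark 1.* Hidden motions are the reason why $y_a$ is needed. For linear data they exist exactly when $(A,C_e)$ is not detectable. If the exosystem has purely imaginary spectrum, Assumption 3 then says that $\chi$ is detectable from $y$ and that no imaginary eigenvalue is unobservable from $e$.

*Remark 2.* Assumption 4 is left invertibility of the linearized plant. It holds if $n_u=n_e$ and $e$ has a vector relative degree along the steady state. We use it only for necessary conditions.

We admit all finite-dimensional $C^1$ regulators

$$
\dot z=\Phi(z,y),\qquad u=\Gamma(z,y).\tag{3}
$$

**Definition 1.** The regulator (3) is *calibration-free* if the following hold for every trajectory $w(\cdot)$ in $W$.

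- (a) For $\Delta=0$ the closed loop has a solution $(\pi(w(t)),z^\star(t))$, bounded on $\mathbb R$ and with $u=u^\star(w(t))$, whose variational equation in $(x,z)$ is uniformly exponentially stable.
- (b) There is $\varepsilon>0$ such that, for each $\Delta$ with $\|\Delta\|\le\varepsilon$, the solutions starting within $\varepsilon$ of that solution at any time $t_0\in\mathbb R$ are bounded in forward time and satisfy $e(t)\to0$ as $t-t_0\to\infty$, uniformly in $t_0$ and in the initial state.

## III. Calibration-Free Regulators

### A. Exposed and Disguised Motions

A pair of negative times $(t_1,t_2)$ is a *return* of $r_i$ at $w\in W$ if there is a smooth function $\tau$, defined near $(t_1,w)$ in $\mathbb R\times\mathbb R^{n_w}$, such that $\tau(t_1,w)=t_2$, $\partial_t\tau\ne0$, and

$$
r_i(\varphi^{\tau(t,p)}p)=r_i(\varphi^tp)\qquad\text{whenever }p\in W.\tag{4}
$$

In words, the argument of $\Delta_i$ runs twice over the same arc, and it does so on nearby trajectories too.

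**Definition 2.** A hidden motion over $w$ is *exposed* if $\sigma_i(t_1)\neq\sigma_i(t_2)$ for some $i$ and some return $(t_1,t_2)$ of $r_i$ at $w$. It is *disguised* if there are bounded Borel functions $\Psi_i$ such that

$$
\sigma_i(t)=\Psi_i(r_i(\varphi^tw))\qquad\text{for all }i\text{ and almost all }t\le0 .
$$

### B. The Regulator Structure

The proposed regulator has state $(\hat\chi,\kappa)$, where $\hat\chi=(\hat w,\hat x)$, and is given by

$$
\begin{aligned}
\begin{pmatrix}\dot{\hat\chi}\\ \dot\kappa\end{pmatrix}
&=\begin{pmatrix}\mathcal F(\hat\chi,u)\\ F(\hat w)\kappa+G(\hat w)\big(h_a(\hat\chi)-y_a\big)\end{pmatrix}
-L(\hat w)\begin{pmatrix}h_e(\hat\chi)-e\\ H(\hat w)\kappa\end{pmatrix},\\
u&=u^\star(\hat w)+K(\hat w)\big(\hat x-\pi(\hat w)\big).
\end{aligned}\tag{5}
$$

The auxiliary measurements reach the observer only through the filter $(F,G,H)$. The filter does not model or estimate $\Delta$. It accumulates a weighted integral of its input on one pass over an arc, subtracts the corresponding integral on a second pass, and reports the remainder.

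**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that every hidden motion is exposed. Then there exist smooth $F,G,H,L$ for which (5) is calibration-free. The convergence is exponential, with $\varepsilon$ and the rate independent of the exosystem trajectory.*

The proof shows that a zero-error solution exists for every $\Delta$, however large. Smallness is needed only to keep that solution stable.

**Proposition 1.** *Suppose in addition that Assumption 3 holds, that $s,f,h_e,h_i,\rho_i,\pi,u^\star$ are linear, and that $b$ and $K$ are constant. Then there is a smooth regulator such that, for every $\Delta$ with a sufficiently small Lipschitz constant, all closed-loop solutions with $w(0)\in W$ are bounded in forward time and $e\to0$ exponentially. If the $\rho_i$ do not depend on $x$, this holds for every continuous $\Delta$.*

### C. Solvability

**Theorem 2.** *Suppose that Assumptions 1, 3 and 4 hold.*

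- *(a) If some hidden motion is disguised, no regulator is calibration-free.*
- *(b) If a hidden motion exists, no analytic regulator is calibration-free.*

**Theorem 3.** *Suppose that Assumptions 1–4 hold and that $W$ is minimal. Then the following are equivalent:*

- *(a) a calibration-free regulator exists;*
- *(b) no hidden motion is disguised;*
- *(c) every hidden motion is exposed.*

These results are proved in Section V. In the next two, proved in Section VI, the condition is decided without computing any hidden motion.

**Corollary 1.** *Suppose that Assumptions 1–3 hold. Every hidden motion is exposed, and hence a smooth calibration-free regulator exists, in each of the following cases:*

- *(a) every $\rho_i$ is scalar;*
- *(b) there is a smooth function $T>0$ near $W$ such that $\varphi^{T(w)}w=w$ on $W$.*

**Corollary 2.** *Suppose that Assumptions 1–4 hold, that $W$ is minimal, and that a hidden motion exists. Let all the $\rho_i$ equal one map $\rho$, and write $r$ for the common map $r_i$.*

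- *(a) If $\rho=\chi$, a calibration-free regulator exists if and only if $W$ is a periodic orbit.*
- *(b) If $s$ is linear, so that $W$ is a torus, and $r$ is polynomial, a calibration-free regulator exists if and only if the differential of $r|_W$ has rank at most one everywhere.*

*Remark 3.* Without Assumption 4, the proof of Theorem 2(b) still shows that an analytic calibration-free regulator makes the linearized response of $e$ to perturbations of $y_a$ vanish identically. Spare inputs may achieve such a decoupling, so we do not claim Theorem 2 for the class $n_u\ge n_e+n_a$ of [3].

## IV. Example

Consider

$$
\begin{gathered}
\dot w_1=w_2,\quad \dot w_2=-w_1,\quad \dot w_3=\sqrt2\,w_4,\quad \dot w_4=-\sqrt2\,w_3,\\
\dot x_1=u+w_1+w_3,\qquad \dot x_2=x_2+u,\qquad e=x_1,
\end{gathered}
$$

on the minimal torus $W=\{w_1^2+w_2^2=w_3^2+w_4^2=1\}$, with two auxiliary sensors $h_1=x_2$ and $h_2=w_1$. The steady state is

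$$
u^\star=-w_1-w_3,\qquad \pi_1=0,\qquad \pi_2=\tfrac12(w_1+w_2)+\tfrac13(w_3+\sqrt2\,w_4).
$$

The plant is controllable and has relative degree one, and $(w,x_1)$ is observable from $e$. The hidden motions are the nonzero multiples of $e^t$ in the direction of $x_2$. Assumptions 1–4 therefore hold in both cases below.

*Unknown characteristics.* Let $y_1=x_2+\Delta_1(x_2)$ and $y_2=w_1+\Delta_2(w_1)$. By Corollary 1 and Proposition 1, one smooth regulator achieves global exact regulation for all $\Delta$ with small Lipschitz constant. By Theorem 2, no analytic regulator is calibration-free.

Here a filter with one state suffices. Put $r=\pi_2(w)$. Take a smooth $\alpha\ge0$ that is positive exactly on $(-1,1)$, and a smooth $g\geq 0$ that is positive exactly on $(-\infty,-1)$. Let $\Lambda(r):=\int_{-1}^r\alpha$, and set

$$
\dot\kappa=\alpha(r)\,\dot r\,\nu,\qquad v=g(r)\kappa .
$$

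For the input $\nu=\Psi(r)$, the solution $\kappa=\int_{-1}^{r}\alpha\Psi$ gives $v\equiv0$, whatever the continuous function $\Psi$. For the input $\nu=e^t$, the increment of $\kappa$ over an excursion $[t_1,t_2]$ of $r$ above $-1$ is

$$
\int_{t_1}^{t_2}\alpha(r)\dot r\,e^t\,dt=-\int_{t_1}^{t_2}\Lambda(r)\,e^t\,dt<0 .
$$

Since $\min_Wr<-1$, every trajectory enters and leaves $\{r<-1\}$ infinitely often in the past. Hence $v$ cannot vanish on $(-\infty,0]$ for this input, and for $\nu=0$ it vanishes there only if $\kappa=0$. These are the properties used in the proof of Theorem 1, so (5) is calibration-free with seven states.

*Unknown crosstalk.* Let instead $y_i=h_i+\Delta_i(x_2,w_1)$ for $i=1,2$. The map $(\pi_2,w_1)$ has rank two at some points of $W$. By Corollary 2(b), no regulator of any finite order is calibration-free. If the frequency $\sqrt2$ is replaced by $2$, Corollary 1(b) shows that one exists again.

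## V. Proofs

### A. Proof of Theorem 1

We use two lemmas, proved in the Appendix. The first is a detectability test of a familiar kind, whose proof follows the approach of [13].

**Lemma 1.** *Let $M,N$ be continuous matrix functions on $W$. Suppose that, along each trajectory in $W$, the only solution of $\dot\zeta=M\zeta$ that is bounded and satisfies $N\zeta=0$ on $(-\infty,0]$ is zero. Then $M-LN$ is UES for some smooth compactly supported $L$.*

**Lemma 2.** *Let a hidden motion $\xi_0$ over $w_0$ be exposed by a return of $r_i$. Then there exist a neighborhood $\mathcal V$ of $(w_0,\xi_0(0))$ and a filter*

$$
\dot\kappa=F(\varphi^tw)\kappa+G(\varphi^tw)\nu,\qquad v=H(\varphi^tw)\kappa,
$$

*with scalar input $\nu$ and smooth coefficients that are constant outside a compact set, such that the following hold for all $w\in W$.*

- *(i) For each continuous $\Psi$, the input $\nu=\Psi(r_i(\varphi^tw))$ admits a solution on $\mathbb R$ with $v\equiv0$ and $|\kappa|\le c\max_{r_i(W)}|\Psi|$, where $c$ is independent of $w$ and $\Psi$.*
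- *(ii) If $\nu=0$ and $v=0$ on $(-\infty,0]$, then $\kappa=0$ there.*
- *(iii) If $\dot\xi=A\xi$, $(w,\xi(0))\in\mathcal V$ and $\nu=C_i\xi$, then no solution has $v=0$ on $(-\infty,0]$.*

Let $\mathcal N$ be the set of pairs $(w,\xi(0))$ such that $\xi$ is a hidden motion over $w$, $\sup_{t\le0}|\xi(t)|\le1$ and $|\xi(0)|\ge\frac12$. This set is compact by continuous dependence on initial data. Cover it by finitely many of the neighborhoods given by Lemma 2. Stack the corresponding filters into one filter $(F,G,H)$ with input in $\mathbb R^{n_a}$, each of them reading its own sensor. If $\mathcal N$ is empty, no filter is needed. Set

$$
M=\begin{pmatrix}A&0\\GC_a&F\end{pmatrix},\qquad N=\begin{pmatrix}C_e&0\\0&H\end{pmatrix}.
$$

Let $(\xi,\kappa)$ be a solution that is bounded and has zero output on $(-\infty,0]$. If $\xi\ne0$, it is a hidden motion, and a backward time shift and a scaling bring it into $\mathcal N$. This contradicts (iii). Thus $\xi=0$, and $\kappa=0$ by (ii). Lemma 1 now provides $L$.

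For given $\Delta$, let $\kappa_\Delta$ be the solution provided by (i) for the inputs $-\Delta_i(r_i(w(t)))$. Then $x=\pi(w)$, $\hat\chi=\chi$, $\kappa=\kappa_\Delta$ solves (1), (5) with $e\equiv0$. In the coordinates

$$
X=(x-\pi(w),\ \hat\chi-\chi,\ \kappa-\kappa_\Delta),
$$

the origin is therefore an equilibrium for every $\Delta$.

At $X=0$ and $\Delta=0$, the Jacobian $\mathcal M(w)$ is block upper triangular with diagonal blocks $A_x+BK$ and $M-LN$. It is thus UES. Since $|\kappa_\Delta|=O(\|\Delta\|)$, the Jacobian at nearby $(X,\Delta)$ differs from $\mathcal M(w)$ by $O(|X|+\|\Delta\|)$, uniformly in time and in the trajectory. Hence the origin is locally exponentially stable, uniformly over small $\|\Delta\|$. The initial states in Definition 1 have $|X|=O(\varepsilon)$, and $|e|=O(|X|)$. The claim follows. ∎

### B. Proof of Proposition 1

By Assumption 3, $(A,C_e)$ has no unobservable imaginary eigenvalue. Every nonzero vector of its undetectable subspace therefore generates a hidden motion, and so has zero $w$-component. A Luenberger observer for the quotient by this subspace, driven by $(e,u)$, gives an estimate $\bar w$ with $\bar w-w\to0$ exponentially from all initial conditions.

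Append this observer to (5), and replace $\hat w$ by $\bar w$ in $F,G,H,L$, which are bounded and Lipschitz. Let $\ell$ be the Lipschitz constant of $x\mapsto(\Delta_i(\rho_i(w,x)))_i$. Subtracting the equation of $\kappa_\Delta$ and using $H(w)\kappa_\Delta=0$ gives, for all $X$,

$$
|\dot X-\mathcal M(w)X|\le c\,(\ell+|\bar w-w|)\,|X|+c_\Delta|\bar w-w|,
$$

where $c$ is independent of $\Delta$. For small $\ell$, Gronwall's inequality shows that $X\to0$ exponentially. If the $\rho_i$ do not depend on $x$, then $\ell=0$. ∎

### C. Proof of Theorem 2

Suppose that (3) is calibration-free. Let $\xi=(0,\xi_x)$ be a hidden motion over $w$, with traces $\sigma=(\sigma_i)$, and put $R_i(t):=r_i(\varphi^tw)$. Linearize the nominal closed loop along the solution in Definition 1(a), with a signal $\nu$ added to $y_a$:

$$
\dot\zeta=\mathcal A(t)\zeta+\mathcal B(t)\nu,\qquad \tilde e=\mathcal C(t)\zeta,\qquad \zeta=(\tilde x,\tilde z).\tag{6}
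$$

The coefficients are bounded, and the transition matrix $U$ decays exponentially. For bounded measurable $\nu$, the function

$$
\zeta_\nu(t)=\int_{-\infty}^tU(t,t')\mathcal B(t')\nu(t')\,dt'
$$

is bounded on $\mathbb R$, and it is the only solution of (6) that is bounded on $(-\infty,0]$. Call $\nu$ *rejected* if $\mathcal C\zeta_\nu\equiv0$.

*Step 1: every $\nu$ with $\nu_i=\Psi_i\circ R_i$, where the $\Psi_i$ are bounded and Borel, is rejected.*

First let $\Psi$ be smooth and compactly supported, and take $\Delta=\lambda\Psi$. The deviation $X$ from the nominal solution obeys $\dot X=\mathcal AX+Q(t,X,\lambda)$. At $(X,\lambda)=0$ we have $Q=0$, $\partial_XQ=0$ and $\partial_\lambda Q=\mathcal B\nu$. These derivatives are continuous in $(X,\lambda)$ uniformly in $t$, because the nominal solution is bounded. Apply the implicit function theorem, in the space of bounded continuous functions on $\mathbb R$, to

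$$
X(t)=\int_{-\infty}^tU(t,t')Q(t',X(t'),\lambda)\,dt'.
$$

It gives solutions $X_\lambda=\lambda\zeta_\nu+o(\lambda)$. For small $\lambda$, Definition 1(b) applies to $X_\lambda$ at every initial time $t_0$. Letting $t_0\to-\infty$ shows that $e\equiv0$ along $X_\lambda$. Differentiating at $\lambda=0$ gives $\mathcal C\zeta_\nu\equiv0$.

Now fix $t$ and $i$, and let $\mathcal B_i$ be the $i$th column of $\mathcal B$. Consider the finite vector measure $\mathcal C(t)U(t,t')\mathcal B_i(t')\,dt'$ on $(-\infty,t]$. Its image under $R_i$ annihilates all smooth compactly supported functions, so it is zero. The claim for Borel functions follows.

*Step 2: no rejected $\nu$ equals $-\sigma$ almost everywhere on $(-\infty,0]$.*

For such a $\nu$, the pair $(\xi_x,0)$ solves (6) on $(-\infty,0]$, because all the linearized measurements vanish along it. It thus equals $\zeta_\nu$ there. The difference between the $x$-component of $\zeta_\nu$ and $\xi_x$ then solves the linearized plant equation with a bounded input, zero state at $t=0$, and zero error. By Assumption 4 it vanishes. Hence $\xi$ is bounded on $\mathbb R$, contrary to Assumption 3.

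If $\xi$ is disguised, Steps 1 and 2 contradict each other. This proves (a).

*Step 3: if the regulator is analytic, every bounded measurable $\nu$ is rejected.*

The nominal solution is now analytic in $t$. So are $p(t):=\mathcal C(t)U(t,0)$ and $q(t):=U(0,t)\mathcal B_i(t)$. By Assumption 1, some component of $R_i$ is injective on an open interval $I$. Let $I'\subset I$ be a compact interval with nonempty interior. Any continuous function on $I'$ is the restriction of a signal $\nu_i=\Psi_i\circ R_i$, with $\Psi_i$ bounded and Borel, that vanishes on $I\setminus I'$.

By Step 1, $p(t)\int_{-\infty}^tq\nu_i=0$ for all $t$. The integral takes constant values $m_-$ and $m_+$ on the left and right components of $I\setminus I'$. Analyticity gives $p(t)m_\pm=0$ on all of $\mathbb R$, and therefore

$$
p(t)\int_{I'}q\,\nu_i=p(t)(m_+-m_-)=0 .
$$

Since $\nu_i$ is arbitrary on $I'$, we get $p(t)q(t')=0$ for $t'\in I'$, and then for all $t'$ by analyticity. This holds for every $i$, which proves Step 3.

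Taking $\nu=-\sigma$ for $t\le0$ and $\nu=0$ for $t>0$ now contradicts Step 2. This proves (b). ∎

### D. Proof of Theorem 3

The next lemma is a compactness argument in the manner of Sacker and Sell [14].

**Lemma 3.** *Under Assumptions 1 and 3, there are $c,a>0$ such that every hidden motion satisfies $|\xi(t)|\le ce^{at}|\xi(0)|$ for $t\le0$. Consequently, if $\xi$ is hidden over $w$ and $\varphi^{t_n}w\to w_0$, then a subsequence of $\xi(t_n+\cdot)/|\xi(t_n)|$ converges locally uniformly to a hidden motion over $w_0$.*

*Proof.* Let $m(t):=\sup_{t'\le t}|\xi(t')|$. There is $T>0$ such that $m(-T)\le m(0)/2$ for all hidden motions. Otherwise there would be hidden motions $\xi_n$, bounded by $1$ on $(-\infty,0]$, with $|\xi_n(t_n)|>\frac12$ for some $t_n\le-n$. A limit of $\xi_n(t_n+\cdot)$ would be a hidden motion bounded on $\mathbb R$, contrary to Assumption 3.

It follows that $m(-jT)\le2^{-j}m(0)$ and that $m(0)=\max_{[-T,0]}|\xi|\le e^{T\max_W|A|}|\xi(0)|$. This proves the bound. The bound passes to limits, which gives the second claim. ∎

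Fix $i$ and $w$, and write $R(t):=r_i(\varphi^tw)$. A pair of distinct negative times $(t_1,t_2)$ is a *retracing* at $w$ if some component of $R$ has nonzero derivative at both times, and $R\circ\tau=R$ near $t_1$ for an analytic $\tau$ with $\tau(t_1)=t_2$. Unlike a return, a retracing need not persist on nearby trajectories.

**Lemma 4.** *Let $\sigma$ be bounded and continuous on $(-\infty,0]$, with $\sigma(t_1)=\sigma(t_2)$ for every retracing. Then $\sigma=\Psi\circ R$ outside a countable set, for some bounded Borel $\Psi$.*

*Proof.* Choose a nonconstant component $R^j$, and let $D$ be the set of negative times at which $\dot R^j\ne0$. Its complement in $(-\infty,0]$ is countable. Consider the pairs of distinct times in $D$ with $R(t_1)=R(t_2)$. Near any such pair, all the others lie on the graph of the analytic function $\tau$ defined by $R^j\circ\tau=R^j$ and $\tau(t_1)=t_2$. The function $R\circ\tau-R$ either vanishes identically or has an isolated zero at $t_1$. So the pairs that are not retracings are isolated, and there are countably many of them.

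Remove their times from $D$. On the remaining set $D'$, the equality $R(t_1)=R(t_2)$ implies $\sigma(t_1)=\sigma(t_2)$. Define $\Psi(R(t)):=\sigma(t)$ for $t\in D'$, and $\Psi:=0$ elsewhere. This function is Borel, because $D$ is a countable union of compact intervals on each of which $R$ is injective. ∎

**Lemma 5.** *There is $w_0\in W$ at which every retracing of every $r_i$ is a return.*

*Proof.* Consider the tuples $(i,j,O,I,J)$, where $O$ is an open ball and $I,J$ are open intervals of negative times, all with rational data, that have two properties. First, $\partial_tr_i^j(\varphi^tp)$ is defined and nonzero on $(I\cup J)\times O$. Second, for all $(t,p)\in I\times O$ the equation $r^j_i(\varphi^\tau p)=r^j_i(\varphi^tp)$ has a solution $\tau(t,p)\in J$. This solution is unique and smooth, satisfies $\partial_t\tau\ne0$, and is analytic in $t$ for $p\in W$.

For each tuple, let $E$ be the set of $p\in W\cap O$ at which (4) holds for all $t\in I$. It is closed in $W\cap O$, so $E\setminus\operatorname{int}_WE$ is nowhere dense in $W$. By Baire's theorem, some $w_0\in W$ avoids all these countably many sets.

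Given a retracing $(t_1,t_2)$ of $r_i$ at $w_0$, there is a tuple with $w_0\in O$, $t_1\in I$ and $t_2\in J$. At $p=w_0$, identity (4) holds near $t_1$, and hence on $I$ by analyticity. Thus $w_0\in E$, and so $w_0\in\operatorname{int}_WE$. This says that $(t_1,t_2)$ is a return. ∎

We can now prove the theorem. Theorem 2 gives (a)⇒(b), and Theorem 1 gives (c)⇒(a). Assume (b), and take $w_0$ from Lemma 5. A hidden motion over $w_0$ that is not exposed would be disguised, by Lemma 4 applied to each trace. So all hidden motions over $w_0$ are exposed.

Let $\xi$ be a hidden motion over any $w\in W$. By minimality, there are times $\theta_n\to-\infty$ with $w_n:=\varphi^{\theta_n}w\to w_0$. By Lemma 3, we may assume that the normalized shifts of $\xi$ converge to a hidden motion over $w_0$. This limit is exposed by a return $(t_1,t_2)$ of some $r_i$, with function $\tau$. For large $n$, the pair $(t_1,\tau(t_1,w_n))$ is a return at $w_n$, and by continuity it exposes $\xi(\theta_n+\cdot)$. Adding $\theta_n$ to both times gives a return at $w$ that exposes $\xi$. Hence (c) holds. ∎

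## VI. On the Solvability Condition

### A. Scalar Arguments and Periodic Steady States

*Proof of Corollary 1.* Let $\xi$ be hidden over $w$, and choose $i$ with $\sigma_i\not\equiv0$. The zeros of $\sigma_i$ are countable, and $\sigma_i(t)\to0$ as $t\to-\infty$ by Lemma 3. It therefore suffices to find returns $(t_1,t_n)$ with

$$
\sigma_i(t_1)\ne0,\qquad t_n\to-\infty.\tag{7}
$$

(a) The scalar function $R(t)=r_i(\varphi^tw)$ has no limit as $t\to-\infty$. Otherwise $r_i$ would be constant on the $\alpha$-limit set of $w$, contrary to Assumption 1. Choose a level strictly between its lower and upper limits, and outside the countable set of values that $R$ takes at the zeros of $\dot R\,\sigma_i$. This level is crossed transversally at negative times $t_1>t_2>\dots$ tending to $-\infty$. By the implicit function theorem, each $(t_1,t_n)$ is a return.

(b) Take any $t_1<0$ with $\sigma_i(t_1)\neq0$, and use $\tau(t,p)=t-nT(p)$. ∎

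### B. Dimension One Is the Threshold

We use the following theorem of Ax [15]. *If $g_1,\dots,g_m$ are germs of holomorphic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.*

*Proof of Corollary 2.* By minimality and Lemma 3, there is a hidden motion over every point of $W$. If some point has no retracing, that motion is disguised by Lemma 4, and Theorem 2 excludes a calibration-free regulator.

(a) If $W$ is a periodic orbit, Corollary 1(b) applies. Otherwise every trajectory in $W$ is injective, so there is no retracing.

(b) Suppose first that the rank is at most one. Given a hidden motion over $w$, choose $t_1<0$ at which some trace $\sigma_i$ and the time derivative of some component $r^j$ are both nonzero. By the rank theorem, $r$ is a function of $r^j$ on a neighborhood $V\subset W$ of $\varphi^{t_1}w$. We take $V$ so small that the derivative of $r^j$ along $s$ does not vanish on it. By minimality, the trajectory crosses the level $r^j(\varphi^{t_1}w)$ inside $V$ at times $t_n\to-\infty$. The implicit function theorem applied to $r^j$ shows that each $(t_1,t_n)$ is a return. So (7) holds, and Theorem 1 applies.

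Suppose now that the rank is at least two somewhere. The torus $W$ has angular coordinates $\theta\in\mathbb R^n/2\pi\mathbb Z^n$ in which $\dot\theta=\omega$, the entries of $\omega$ are rationally independent, and $r$ is a trigonometric polynomial. Along the trajectory through $\theta$,

$$
R(t)=\sum_{m\in\mathbb Z^n}\hat r_m\,e^{\mathrm i\,m\cdot(\theta+t\omega)}\qquad\text{(a finite sum)}.
$$

The rank condition has two consequences. There are linearly independent $m,m'$ with $\hat r_m,\hat r_{m'}\ne0$. Also, two components of $r$ map $W$ onto a planar set with nonempty interior. Since the trajectory is dense, the corresponding components of $R$ are algebraically independent over $\mathbb C$.

Let $\tau$ define a retracing. Each of the fields of germs

$$
\mathbb C(e^{\mathrm i\omega_1t},\dots,e^{\mathrm i\omega_nt}),\qquad \mathbb C(e^{\mathrm i\omega_1\tau(t)},\dots,e^{\mathrm i\omega_n\tau(t)})
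$$

has transcendence degree at most $n$. Since $R\circ\tau=R$, both contain those two components. The field they generate together thus has degree at most $2n-2$, and adjoining $t$ and $\tau$ raises it to at most $2n$. By Ax's theorem, the $2n$ germs $\mathrm i\omega_lt$ and $\mathrm i\omega_l\tau$ are dependent over $\mathbb Q$ modulo constants. As the $\omega_l$ are rationally independent, this forces $\tau(t)=\gamma t+\gamma_0$.

The identity $R(\gamma t+\gamma_0)=R(t)$ extends to all real $t$, and comparing the largest frequencies gives $\gamma=\pm1$.

If $\gamma=1$, then $\gamma_0\neq0$, and both $\gamma_0\,m\cdot\omega$ and $\gamma_0\,m'\cdot\omega$ lie in $2\pi\mathbb Z$. This contradicts rational independence.

If $\gamma=-1$, comparing coefficients gives $\hat r_m\,e^{\mathrm i\,m\cdot(2\theta+\gamma_0\omega)}=\hat r_{-m}$, and likewise for $m'$. These equations fix $m\cdot(2\theta+\gamma_0\omega)$ and $m'\cdot(2\theta+\gamma_0\omega)$ modulo $2\pi$. Eliminating $\gamma_0$ shows that, for any lift of $\theta$ to $\mathbb R^n$, the number

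$$
\big((m'\cdot\omega)\,m-(m\cdot\omega)\,m'\big)\cdot\theta
$$

lies in a fixed countable set. The vector in parentheses is nonzero, so such $\theta$ form a null set. Hence almost every point of $W$ has no retracing, and no calibration-free regulator exists. ∎

## VII. Conclusion

Exact regulation does not always require a model of the non-vanishing measurements. Under Assumptions 1–3, a smooth finite-dimensional regulator locally tolerates a small unknown characteristic in every auxiliary sensor. For left-invertible plants and minimal exosystems, the only obstruction to tolerating more general errors is an unstable motion that imitates one of them.

Our construction gives no general bound on the order of the filter or on the admissible size of $\Delta$. We also leave open semiglobal designs for nonlinear plants, simultaneous uncertainty in the plant, and the exact solvability condition when spare inputs are available.

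## Appendix

### A. Proof of Lemma 1

Let $a:=\max_W|M|$. There is $T_0>0$ such that every solution with $N\zeta=0$ on $[-T_0,0]$ satisfies $|\zeta(0)|\le\frac12\max_{[-T_0,0]}|\zeta|$. Otherwise, normalizing and letting $T_0\to\infty$ would produce a nonzero solution excluded by the hypothesis.

Let $T=jT_0$, suppose that $N\zeta=0$ on $[-T,0]$, and put $m_l:=\max_{[-T+lT_0,\,0]}|\zeta|$. Then $m_{l+1}\le m_l/2$. In particular, $m_0$ is attained in $[-T,-T+T_0]$, so $|\zeta(0)|\le2^{-j}e^{aT_0}|\zeta(-T)|$. Fix $j$ so that this factor is at most $\frac12$. By compactness of $W$ and of the unit sphere, there is $\mu>0$ such that every solution satisfies

$$
|\zeta(0)|^2\le\tfrac12|\zeta(-T)|^2+\mu\int_{-T}^0|N\zeta|^2dt.\tag{8}
$$

Define a continuous positive definite matrix $P(w)$ by

$$
\zeta(0)^\top P(w)\zeta(0):=\int_{-T}^0\Big(|\zeta(t)|^2+\mu(T+t)|N\zeta(t)|^2\Big)dt .
$$

Along solutions, the derivative of this form at time zero is

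$$
|\zeta(0)|^2-|\zeta(-T)|^2+\mu T|N\zeta(0)|^2-\mu\int_{-T}^0|N\zeta|^2dt .
$$

By (8), it follows that

$$
\dot P+M^\top P+PM\le-\tfrac12e^{-2aT}I+\mu TN^\top N .
$$

Hence $P$ defines a strict Lyapunov function for $M-L_0N$, where $L_0:=\frac{\mu T}2P^{-1}N^\top$. The same is true for any smooth compactly supported $L$ that is sufficiently close to $L_0$ on $W$. ∎

### B. Proof of Lemma 2

*The test.* Let $(t_1,t_2)$ be the exposing return, with function $\tau$. Let $I\subset(-\infty,0)$ be a compact interval containing both times in its interior. By Assumption 1, $s(w_0)\ne0$. Let $\Sigma$ be a small open disc of codimension one through $w_0$, transverse to $s$, and put $\Theta(t,p):=\varphi^tp$ for $p\in\Sigma$.

Take $\Sigma$ and $d>0$ so small that $\hat I:=I+[-4d,4d]$ consists of negative times and $\Theta$ is an embedding on $J\times\Sigma$ for every interval $J\subset\hat I$ of length at most $6d$. This is possible by the flow-box theorem, since time shifts act by diffeomorphisms. The whole tube $\Theta(\hat I\times\Sigma)$ may intersect itself, which is why the filter below has several states.

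Choose $\beta\in C_c^\infty(\Sigma)$ with support $S$ and $\beta(w_0)=1$. Choose a smooth $\alpha\ge0$ with unit integral and small support around $t_1$. A change of variables gives a smooth function $k$, supported in $I\times S$, such that for all continuous $\nu$

$$
\mathcal J(p,\nu):=\int k(t,p)\nu(t)\,dt=\beta(p)\int\alpha(t)\big[\nu(t)-\nu(\tau(t,p))\big]dt .
$$

By (4), $\mathcal J(p,\nu)=0$ if $p\in\Sigma\cap W$ and $\nu(t)=\Psi(r_i(\varphi^tp))$. If the support of $\alpha$ is small enough, then $\mathcal J(w_0,C_i\xi_0)\ne0$.

*The filter.* Let $I_j:=[(j-1)d,(j+1)d]$, and take a smooth partition of unity $\{a_j\}$ on $\mathbb R$ with $a_j$ supported in the interior of $I_j$. Keep only the finitely many $j$ for which $I_j$ meets $I$. Their sum $a:=\sum_ja_j$ equals $1$ on $I$.

Let $\tilde\beta\in C_c^\infty(\Sigma)$ equal $1$ on $S$. Let $g_j$ be smooth, constant outside a compact set, and zero exactly on $Z_j:=\Theta(I_j\times S)$. When the exosystem state is $\Theta(\theta,p)$ with $(\theta,p)\in I_j\times\Sigma$, set

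$$
\dot\kappa_j=a_j(\theta)k(\theta,p)\,\nu+a_j'(\theta)\tilde\beta(p)\,(\kappa_{j-1}+\kappa_j+\kappa_{j+1}),\tag{9}
$$

where discarded indices contribute zero. Otherwise set $\dot\kappa_j=0$. The outputs are $v_j=g_j\kappa_j$. The coefficients of (9) are smooth compactly supported functions on $\mathbb R^{n_w}$.

*Property (i).* For $p\in\Sigma\cap W$, let

$$
\lambda(\theta,p):=\int_{-\infty}^\theta k(t,p)\,\Psi(r_i(\varphi^tp))\,dt .
$$

This function vanishes outside $I\times S$, because the full integral is zero. Put $\kappa_j:=a_j(\theta)\lambda(\theta,p)$ at the points $\Theta(\theta,p)\in W$ with $\theta\in I_j$, and $\kappa_j:=0$ elsewhere on $W$.

The map $\Theta$ is injective over $I_{j-1}\cup I_j\cup I_{j+1}$. Hence $\kappa_{j-1}+\kappa_j+\kappa_{j+1}=a\lambda=\lambda$ for $\theta\in I_j$, and (9) follows by differentiation. Moreover, $\kappa_j$ vanishes outside $Z_j$, so $v\equiv0$. The bound on $\kappa$ follows from the formula for $\lambda$.

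*Properties (ii) and (iii).* Consider a *passage*, that is, a piece of trajectory $\varphi^tp$ with $t\in\hat I$ and $p\in S\cap W$. Suppose that $v=0$ on it. By injectivity, $\varphi^tp\notin Z_j$ when $t\notin I_j$ lies within distance $d$ of $I_j$. So $\kappa_j$ vanishes at those times, and by continuity at the endpoints of $I_j$.

The function $\lambda(t):=\sum_j\mathbf 1_{I_j}(t)\kappa_j(t)$ is therefore continuous and piecewise $C^1$. It vanishes near both ends of $\hat I$, and it equals $\kappa_{j-1}+\kappa_j+\kappa_{j+1}$ on $I_j$. Summing (9) gives $\dot\lambda=k\nu+a'\lambda$. Since $a=1$ on the support of $k$,

$$
\frac{d}{dt}\big(\exp(1-a)\,\lambda\big)=k\nu .
$$

Integration yields $\mathcal J(p,\nu)=0$. If also $\nu=0$, then $\lambda=0$, and (9) gives $\kappa_j=0$ on $I_j$.

For (ii), fix $j$ and a sufficiently negative time. Either the exosystem state is outside $Z_j$, or it lies in the part $I_j$ of a passage completed before time zero. In both cases $\kappa_j=0$. Thus $\kappa$ vanishes at all sufficiently negative times, and by uniqueness on all of $(-\infty,0]$.

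For (iii), let $(w,\xi(0))$ be close to $(w_0,\xi_0(0))$. Then $p:=\varphi^{t_0}w\in S$ for some small $t_0$ depending continuously on $w$, and the corresponding passage takes place at negative times. By continuity, $\mathcal J(p,\nu(t_0+\cdot))\ne0$ for $\nu=C_i\xi$. Hence $v$ cannot vanish on that passage. ∎
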